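# The Exact Price of a Hierarchy in Multi-group Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-group learner must return one predictor that is nearly optimal on every group in a collection $\mathcal G$. For hierarchical $\mathcal G$, Deng and Hsu (2024) gave a decision tree whose excess error on a group with $n_g$ examples is of order $\sqrt{\log|\mathcal G|/n_g}$ for a fixed finite hypothesis class. We determine how far this guarantee can be improved. The optimal leading constant is exactly $2$. More generally, for every $c\in(0,2)$, the minimax number of groups with excess error above $c\sqrt{\log|\mathcal G|/n_g}$ is $|\mathcal G|^{1-c^2/4+o(1)}$. The lower bound holds for all learners on a two-level hierarchy. A decision tree attains it on every hierarchy and for every bounded loss, on all groups of at least polylogarithmic size. No tuning of the Deng–Hsu algorithm attains it.

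## 1. Introduction

A predictor that is accurate on a population may be inaccurate on some of its subgroups. Multi-group learning (Rothblum and Yona, 2021; Tosh and Hsu, 2022) therefore asks one predictor to compete, on each group, with the best hypothesis for that group. The groups often form a hierarchy, as when a country is divided by state and each state by age.

The levels of a hierarchy want different things. A small group would like its own hypothesis as soon as its data favor one. If all small groups act this way, their estimation errors add up and the large groups suffer. The MGL-Tree algorithm of Deng and Hsu (2024) settles the conflict with a margin: a group replaces its parent's hypothesis only if the empirical improvement is too large to be noise. A group then pays for the margin as well as for its own sampling error.

We ask how much of this payment is necessary, and we make two contributions. First, we prove lower bounds with sharp constants for all learners, and stronger lower bounds for MGL-Tree. Second, we match the general lower bound with an algorithm that lowers a group's margin when many groups of the same size object to the same hypothesis.

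### 1.1 Summary of Results

Consider binary classification with the two constant hypotheses, where $\mathcal G$ consists of the population and a partition into $m$ equally likely leaves. Say that a learner *protects the population* if its overall excess error on $n$ examples is at most $m^{o(1)}/\sqrt n$. Every near-optimal multi-group learner does so. The table counts the leaves with excess error above $c\sqrt{\log m/n_g}$ in the worst case, up to factors $m^{o(1)}$.

| Learner | Protects the population | Number of leaves | Constant needed to serve all leaves |
|---|---|---|---|
| Separate ERM on each leaf | no | $\le m^{1-c^2/2}$ | $\le\sqrt2$ |
| MGL-Tree, any margins (Theorem 3.1) | required | $\ge m^{1-(c-1)_+^2/2}$ | $\ge1+\sqrt2$ |
| Any learner (Theorem 3.2) | required | $\ge m^{1-c^2/4}$ | $\ge2$ |
| Witness-Tree (Theorem 4.1) | yes | $\le m^{1-c^2/4}$ | $2$ |

The last row holds for every hierarchy, distribution, bounded loss and fixed finite hypothesis class, with $m=|\mathcal G|$. It also holds for fixed VC classes on hierarchies of depth $|\mathcal G|^{o(1)}$.

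The table has two consequences.

- **A hierarchy is paid for once.** Adding the single group "everyone" to a partition at least doubles the sample size needed to serve all leaves. Further levels do not raise the constant again.
- **Few groups need to pay for $\log|\mathcal G|$.** Our algorithm gives 99% of the groups excess error $O(\sqrt{\log\log|\mathcal G|/n_g})$. Any tuning of MGL-Tree that protects the population can leave a constant fraction of them at $\Omega(\sqrt{\log|\mathcal G|/n_g})$.

These statements are asymptotic in the number of groups. We have not optimized the lower-order terms, and their constants are large.

### 1.2 Related Work

**Multi-group learning.** Tosh and Hsu (2022) obtain the rate $O(\sqrt{\log(|\mathcal G||\mathcal H|)/n_g})$ for arbitrary groups with a randomized predictor. Deng and Hsu (2024) obtain it for hierarchies with a decision tree, with leading constant $36\sqrt2$. Our algorithm keeps their top-down search. Sun et al. (2026) refine the Tosh–Hsu reduction and show that a factor of order $\sqrt{\log|\mathcal G|}$ is unavoidable in general. Okoroafor (2026) gives an oracle-efficient learner that is optimal up to logarithmic factors for mass-weighted excess error. Zhang et al. (2026) improve the rate for decision lists, and Bergam et al. (2026) prove upper and lower bounds in the group-realizable case. To our knowledge, neither the optimal constant nor the optimal distribution of errors across groups was known.

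**Multiple testing.** Lowering a threshold when discoveries are plentiful is the idea of Benjamini and Hochberg (1995). It was carried to estimation by Abramovich et al. (2006) and to trees by Yekutieli (2008). Our lower bound reduces learning to a screening problem, in which a small set must contain nearly all signals (see Cai and Sun, 2017). Gao (2019) found the boundary $(\sqrt\beta+\sqrt{1-\beta})^2$ for recovering all signals of density $m^{-\beta}$ under false discovery control. Our factor of two is its value at $\beta=1/2$. The main work here is the upper bound, where the tests are nested, share data, and concern hypotheses selected by earlier tests.

**Individual and aggregate risk.** The conflict between total and componentwise risk is classical in compound decision theory (Robbins, 1951; Efron and Morris, 1972). In online learning, Chaudhuri et al. (2009) prove quantile regret bounds whose form resembles Theorem 4.1, and Koolen (2013) characterizes trade-offs between the regrets to different experts.

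## 2. Problem Setup

### 2.1 Setting and notation

The learner receives a sample $S$ of $n$ i.i.d. examples from a distribution $\mathcal D$ on $\mathcal X\times\mathcal Y$. The loss $\ell$ takes values in $[0,1]$. A group is a nonempty set $g\subseteq\mathcal X$. It has probability $P(g)$ and contains $n_g$ of the examples. We write $L_{\mathcal D}(f\mid g)$ and $L_S(f\mid g)$ for the true and empirical risks conditional on $g$. The excess error relative to a benchmark class $\mathcal H$ is
$$\mathcal E_g(f)=L_{\mathcal D}(f\mid g)-\inf_{h\in\mathcal H}L_{\mathcal D}(h\mid g).$$

The class $\mathcal H$ is either finite, in which case $d=\log|\mathcal H|$, or binary-valued with VC dimension $d\ge1$ and the usual measurability properties. Logarithms are natural unless a base is shown.

### 2.2 Hierarchical group structure

A finite collection $\mathcal G$ with $\mathcal X\in\mathcal G$ is *hierarchical* if any two of its groups are disjoint or nested. It forms a tree rooted at $\mathcal X$. Its depth $\tau$ is the largest number of groups containing one point. We write $\mathcal G_p=\{g\in\mathcal G:P(g)\ge p\}$.

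A tree predictor stores a hypothesis $f^g$ at each node and predicts at $x$ with the deepest node containing $x$. MGL-Tree places the empirical risk minimizer (ERM) at the root and proceeds downward. A group $g$ *overrides* its parent's hypothesis with its own ERM if this lowers $L_S(\cdot\mid g)$ by at least a margin $\epsilon_g$. Otherwise it inherits the parent's hypothesis.

## 3. Lower bounds for learning hierarchical groups

A partition with no root is a useful baseline. For finite $\mathcal H$, Hoeffding's inequality shows that ERM on a group $g$ has $\mathcal E_g>\theta/\sqrt{n_g}$ with probability at most $|\mathcal H|e^{-\theta^2/2}$. This gives the first row of the table.

For the lower bounds, labels are $\pm1$ and the loss is zero-one. The collection $\mathcal G$ contains $\mathcal X$ and $m$ disjoint groups $g_1,\dots,g_m$, each of which has probability $1/m$ under the hard distributions. We let $m\to\infty$ with $n/(m\log m)\to\infty$. Let $V_c(f)$ be the number of indices $i$ with
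$$\mathcal E_{g_i}(f)>c\sqrt{\log m/n_{g_i}}.$$
Both proofs are in Appendix B.

### 3.1 Fixed margins

**Theorem 3.1.** *Let $\mathcal G=\{\mathcal X,g_1,\dots,g_m\}$, and let $\mathcal H$ consist of the two constant classifiers. Fix $0<c<1+\sqrt2$ and $0<\varepsilon<1-(c-1)_+^2/2$. There is $\eta>0$ with the following property. For any margins, even ones depending on the unlabeled sample, there is a distribution under which the output $f$ of MGL-Tree satisfies*
$$\mathcal E_{\mathcal X}(f)>m^\eta/\sqrt n\qquad\text{or}\qquad V_c(f)\ge m^{1-(c-1)_+^2/2-\varepsilon}$$
*with probability at least $1/2-o(1)$. If $c<1$, the second alternative can be replaced by $V_c(f)\ge m/20$.*

### 3.2 Arbitrary learners

**Theorem 3.2.** *Let $\mathcal H$ contain the two constant classifiers. Fix $0<c<2$ and $0<\varepsilon<1-c^2/4$. There is $\eta>0$ with the following property. For every learner, including those that output improper or randomized predictors, there is a distribution under which*
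$$\mathcal E_{\mathcal X}(f)>m^\eta/\sqrt n\qquad\text{or}\qquad V_c(f)\ge m^{1-c^2/4-\varepsilon}$$
*with probability $1-o(1)$.*

A hierarchy whose internal nodes all have at least two children has more than $|\mathcal G|/2$ leaves. Theorem 3.2 therefore rules out a leading constant below $2$ on every such hierarchy.

The exponent has a simple source. Suppose that a fraction $e^{-\theta^2/8}$ of the leaves prefer the other hypothesis by $\theta$ standard deviations. The population can afford about as many false overrides as true ones, so the margin must be about $\theta/2$. Each of these leaves then misses the margin with probability about $e^{-\theta^2/8}$. The product is $e^{-\theta^2/4}$.

## 4. An optimal algorithm for hierarchical groups

### 4.1 The guarantee

Fix $\delta\in(0,1)$. For a sufficiently large absolute constant $C_0\ge100$, let
$$T=\left\lceil C_0\sqrt{d+\log(e|\mathcal G|/\delta)}\right\rceil .$$
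For another absolute constant $C$, let
$$\rho=\begin{cases}C\sqrt{\log(|\mathcal H|T/\delta)}&\text{for finite }\mathcal H,\\[2pt] C\sqrt{d\log T+\log(\tau/\delta)}&\text{for VC classes.}\end{cases}$$

**Theorem 4.1.** *Let $\mathcal G$ be hierarchical and let $\mathcal D$ be arbitrary. With probability at least $1-\delta$, the tree predictor $f$ returned by Witness-Tree satisfies the following for all $\theta\ge0$ and $p\in[0,1]$:*
$$\left|\left\{g\in\mathcal G_p:\ n_g\ge2T^9,\ \ \mathcal E_g(f)>\frac{\theta+\rho}{\sqrt{n_g}}\right\}\right|<|\mathcal G_{p/2}|\,e^{-\theta^2/4}.$$
*In particular, every group with $n_g\ge2T^9$ has*
$$\mathcal E_g(f)\le\frac{2\sqrt{\log|\mathcal G_{P(g)/2}|}+\rho}{\sqrt{n_g}}\le\frac{2\sqrt{\log|\mathcal G|}+\rho}{\sqrt{n_g}}.$$

For fixed finite $\mathcal H$ and $\delta=1/\log|\mathcal G|$, we have $\rho=O(\sqrt{\log\log|\mathcal G|})$ and $T^9=O(\log^{4.5}|\mathcal G|)$. Theorems 3.2 and 4.1 thus match once $n\ge m\log^5m$. In the leading term, a group pays only for the groups with at least half its probability.

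### 4.2 Algorithm: Witness-Tree

**Samples and weights.** Let $\bar n=(1-2/T)n$. Draw independent $N'\sim\mathrm{Poisson}(n/T)$ and $N''\sim\mathrm{Poisson}(\bar n)$. The first $N'$ examples form the *pilot sample* and the next $N''$ form the *main sample*.

Let $k_g$ be the number of pilot examples in $g$, and call $g$ *large* if $k_g\ge T^8$. If $N'+N''>n$ or $\mathcal X$ is not large, return any hypothesis. From now on, only large groups are considered. The *weight* $w_g$ is the least integer power of $1+1/T$ that is at least $\sqrt{Tk_g}$. It estimates $\sqrt{n_g}$.

**Candidates.** A *candidate* is a hypothesis tagged with a group, called its origin. Let $\mathcal H_g$ be the set of candidates whose origin contains $g$. Thus $\mathcal H_a\subseteq\mathcal H_g$ when $g\subseteq a$.

- For finite $\mathcal H$, every hypothesis is a candidate with origin $\mathcal X$. Put $M=|\mathcal H|$.
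- For a VC class, each group $g$ takes a maximal $T^{-4}$-separated subset of $\mathcal H$, in normalized Hamming distance on its pilot examples. From the ball of radius $T^{-4}$ around each member, it selects a minimizer of the pilot risk on $g$. These are the candidates with origin $g$. Put $M=\tau e(d+1)(2eT^4)^d$.

In both cases $|\mathcal H_g|\le M$ (see Appendix A). Set
$$\sigma=\sqrt{\log(MT)}\ge2,\qquad\kappa=16\sigma,\qquad K=T^{16}.$$

**Chains and windows.** Two disjoint groups of equal weight cannot lie in a third of that weight, because pilot counts add. The groups of each weight therefore split into disjoint *chains* of nested groups. When we treat a chain as a subset of $\mathcal X$, we mean its largest group. The *type* of a chain $B$ is the pair $(w_B,\lfloor\log_2|B|\rfloor)$, where $|B|$ is its number of groups. There are at most $T^2$ types of each weight.

Order the chains of each type by a fixed depth-first traversal of the tree. This order has the following property.

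> **(O)** Fix a group $a$ and a type of weight less than $w_a$. Each chain of that type is inside $a$ or disjoint from $a$, and those inside $a$ are consecutive.

For each *level* $t\in\{0,\dots,T-1\}$, cut the chains of each type into consecutive *windows* of $s_t=\lceil e^{t^2/2}\rceil$ chains. The last window may be shorter. Let $J_t(g)$ be the level-$t$ window containing the chain of $g$. We write $w_J$ for the common weight of the chains in a window $J$.

**Margins.** Let $\hat\mu(f;g)$ be the total loss of $f$ on the main examples in $g$. Let $\hat h^g$ minimize it over $\mathcal H_g$, and put
$$\hat\Delta(g,h)=\frac{\hat\mu(h;g)-\hat\mu(\hat h^g;g)}{w_g}\qquad(h\in\mathcal H_g).$$
A chain is a *$t$-witness against $h$* if it has a group $g$ with $h\in\mathcal H_g$ and $\hat\Delta(g,h)\ge\kappa+t$.

Let $N_\alpha(h)$ be the number of chains of type $\alpha$ that have a group $g$ with $h\in\mathcal H_g$. A window of type $\alpha$ and level $t$ is *open for $h$* if it contains at least $K$ $t$-witnesses against $h$, or if $s_t\ge N_\alpha(h)$. Let $t(g,h)$ be the least $t$ such that $J_t(g)$ is open for $h$. It exists because $s_{T-1}\ge|\mathcal G|$.

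> **Algorithm 1: Witness-Tree**
> 1. Set $f^{\mathcal X}=\hat h^{\mathcal X}$.
> 2. Visit the other large groups $g$ in breadth-first order. Let $h$ be the candidate at the parent of $g$. If $\hat\Delta(g,h)\ge\kappa+t(g,h)$, override by setting $f^g=\hat h^g$. Otherwise set $f^g=h$.
> 3. Return the tree predictor $f$ on the large groups.

Noise alone produces far fewer than $K$ witnesses in a window. When a window has $K$ witnesses, its true overrides can therefore pay for its false ones.

**Small groups.** The proof covers all large groups. The remaining groups can keep the guarantee of Deng and Hsu, by their argument. On an event where $|L_S(h\mid g)-L_{\mathcal D}(h\mid g)|\le u_g$ for all $g$ and $h$, continue the search into these groups using the MGL-Tree rule with margins $2u_g$. No such override increases the true risk on the overriding group. Hence no large group is harmed, and every other group ends with excess error at most $4u_g$.

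### 4.3 Analysis

The analysis of MGL-Tree rests on every override being a true improvement. Witness-Tree gives up this property. Moreover, we cannot bound the errors of different levels separately and add them, since that would lose the constant. Instead, we bound all the noise below a group with one random variable.

Condition on the pilot sample, and put
$$\nu(g)=\bar nP(g),\qquad\mu(f;g)=\nu(g)L_{\mathcal D}(f\mid g),\qquad\xi(f;g)=\mu(f;g)-\hat\mu(f;g).$$
With high probability (Lemma A.2), the pilot sample satisfies
$$w_g^2/2<\nu(g)\le w_g^2\quad\text{for all large }g.\tag{1}$$

A window $J$ with $w_J<w_a$ is *interior to $a$* if the windows immediately before and after it, of the same type and level, both have a chain inside $a$. By (O), $J$ then lies entirely inside $a$. For each type of weight less than $w_a$ and each level, at most two windows meet $a$ without being interior to it.

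**Definition 4.2.** An *admissible tree* $\phi$ at a group $a$ consists of:

- a *base* $h\in\mathcal H_a$;
- a possibly empty set $A$ of disjoint groups strictly inside $a$;
- for each $v\in A$, a level $t_v$ and an admissible tree $\phi_v$ at $v$.

It must satisfy the following condition.

> **(★)** If $v\in A$ and $J_{t_v}(v)$ is interior to $a$, then at least $K$ chains of this window have a group contained in a member of $A$.

The tree predicts with $\phi_v$ on each $v\in A$ and with $h$ on the rest of $a$. Its penalty is
$$\operatorname{pen}(\phi)=\sum_{v\in A}\big[(\kappa+t_v)w_v+\operatorname{pen}(\phi_v)\big].$$

The family of admissible trees is finite and does not depend on the main sample.

**Lemma 4.3.** *On every large group $a$, the output $f$ agrees with an admissible tree $\phi$ with base $f^a$ such that $\hat\mu(\phi;a)+\operatorname{pen}(\phi)\le\hat\mu(f^a;a)$.*

For a chain $B$, define
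$$X_B=\frac1{w_B}\max\big\{\xi(\phi;a)-\xi(h;a)-\operatorname{pen}(\phi)\big\},$$
where the maximum is over $a\in B$, $h\in\mathcal H_a$ and admissible trees $\phi$ at $a$. We write $X_g=X_B$ for $g\in B$. The key lemma says that, up to a small shift, $X_B$ obeys the same tail bound as a single comparison of two hypotheses.

**Lemma 4.4.** *Given a pilot sample satisfying (1), every chain $B$ has*
$$\Pr[X_B>8\sigma+z]\le e^{-z^2/2}\qquad\text{for }0\le z\le T^2.$$

Appendix C proves both lemmas and Theorem 4.1.

## 5. Conclusion

When $\log|\mathcal G|$ dominates the complexity of the benchmark class, the minimax excess error for hierarchical groups is $(2+o(1))\sqrt{\log|\mathcal G|/n_g}$. The errors across groups have optimal tail exponent $1/4$. Two levels force these values, and a decision tree with data-dependent margins attains them. Our lower bound also applies to overlapping groups, but our upper bound uses the hierarchy through (O). We do not know whether overlap raises the constant above $2$.

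## A. Technical Lemmas

For the analysis, extend $S$ to an infinite i.i.d. sequence and ignore the test $N'+N''>n$, whose failure probability is included in Lemma A.2. The pilot and main samples are then independent Poisson processes. In particular, the main examples in disjoint groups are independent.

The first lemma is standard Poisson concentration (compare Wu, 2000). We include a proof because its constant matters.

**Lemma A.1.** *Let $b\subseteq\mathcal X$ satisfy $\nu(b)\le w^2$, and let $z\ge0$.*

*(a) Let $F$ be a function of the main examples in $b$ that changes by at most $1$ when an example is added. If $\Pr[F\le x_0]>1/2$, then*
$$\Pr[F>x_0+(1+z)w+z^2/6]\le e^{-z^2/2}.$$

*(b) For a fixed $h$ and a finite nested family of sets $a\subseteq b$,*
$$\Pr\big[\max_a|\xi(h;a)|>zw+z^2/6\big]\le2e^{-z^2/2}.$$

*Proof.* (a) Replace the process in $b$ by $N$ independent slots, each occupied with probability $q=\nu(b)/N$ by a draw from $\mathcal D$ conditioned on $b$. This model converges in total variation as $N\to\infty$, so it suffices to treat large $N$.

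Given the earlier slots, each increment of the Doob martingale of $F$ has the form $U-\mathbb EU$, where $|U|\le1$ and $U=0$ if the slot is empty. Its variance is at most $q$. For $\lambda\ge0$,
$$\mathbb Ee^{\lambda U}\le1+\lambda\mathbb EU+q(e^\lambda-1-\lambda).$$
Hence $\operatorname{Var}F\le w^2$ and
$$\log\mathbb Ee^{\lambda(F-\mathbb EF)}\le w^2(e^\lambda-1-\lambda).$$
The mean is within one standard deviation of any median, so $\mathbb EF\le x_0+w$. Bernstein's bound $\Pr[F-\mathbb EF>w\sqrt{2x}+x/3]\le e^{-x}$, with $x=z^2/2$, gives (a).

(b) As $a$ grows, $\xi(h;a)$ has independent centered increments. Both $\xi(h;a)$ and its negative satisfy the moment generating function bound above. Apply Doob's maximal inequality in place of Markov's inequality. ∎

We use two published results for VC classes.

- **Haussler (1995).** A $\beta$-separated set of binary vectors of VC dimension at most $d$, in normalized Hamming distance, has at most $e(d+1)(2e/\beta)^d$ members. This gives $|\mathcal H_g|\le M$.
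- **Li, Long and Srinivasan (2001).** There is an absolute constant $C_1$ with the following property. Consider a class of $[0,1]$-valued functions of pseudo-dimension at most $d$, and let $\epsilon,\beta\in(0,1/2]$. If an i.i.d. sample has size at least $C_1(d\log(1/\beta)+\log(1/\delta'))/(\epsilon^2\beta)$, then with probability at least $1-\delta'$ every $\psi$ in the class satisfies $|\mathbb E\psi-\hat{\mathbb E}\psi|\le\epsilon(\mathbb E\psi+\hat{\mathbb E}\psi+\beta)$.

**Lemma A.2.** *Suppose $n\ge2T^9$. With probability at least $1-\delta/2$, we have $N'+N''\le n$, every group with $n_g\ge2T^9$ is large, (1) holds, and every large group satisfies*
$$\frac{w_g}{\nu(g)}\le\frac{1+5/T}{\sqrt{n_g}},\qquad\min_{h\in\mathcal H_g}\mathcal E_g(h)\le\frac{22}{\sqrt{n_g}}.\tag{2}$$

*Proof.* By Chernoff bounds, the following all hold except with probability $5|\mathcal G|e^{-T^6/6}\le\delta/4$:

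- $N'+N''\le n$.
- If $nP(g)<T^9/2$, then $k_g<T^8$ and $n_g<2T^9$.
- If $nP(g)\ge T^9/2$, then $Tk_g$ and $n_g$ both lie in $(1\pm1/T)nP(g)$.

It follows that groups with $n_g\ge2T^9$ are large. Every large group has
$$\nu(g)\le Tk_g\le w_g^2\le(1+1/T)^3nP(g)<2\nu(g),$$
which is (1). Also,
$$\frac{w_g\sqrt{n_g}}{\nu(g)}\le\frac{(1+1/T)^2}{1-2/T}\le1+\frac5T.$$

The second part of (2) is immediate for finite $\mathcal H$. For a VC class, fix $g$ and $h^*\in\mathcal H$ with $\mathcal E_g(h^*)\le n^{-1/2}$, and condition on a value $k_g\ge T^8$. Consider the functions
$$\psi_h^\pm(x,y)=\big(\ell(h(x),y)-\ell(h^*(x),y)\big)_\pm .$$
At each $(x,y)$ their values are determined by the bit $h(x)$, so both classes have pseudo-dimension at most $d$.

Apply the Li–Long–Srinivasan bound to the pilot examples in $g$, with $\beta=T^{-4}$, $\epsilon=T^{7/2}/\sqrt{k_g}\le1/2$ and $\delta'=e^{-T^2}$. The sample size condition reads $C_1(4d\log T+T^2)\le T^3$, which holds for large $C_0$.

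The hypothesis $h^*$ lies in one of the balls. The candidate $h$ selected from that ball has no larger pilot risk than $h^*$, and $\hat{\mathbb E}\psi_h^\pm\le2\beta$. Hence $\mathbb E\psi_h^\pm\le7\beta$, and each deviation is at most $10\epsilon\beta=10/\sqrt{Tk_g}$. Therefore
$$\mathcal E_g(h)\le n^{-1/2}+20/\sqrt{Tk_g}\le22/\sqrt{n_g}.$$
The added failure probability is at most $2|\mathcal G|e^{-T^2}\le\delta/4$. ∎

## B. Proofs of Theorems 3.1 and 3.2

Let $k=n/m$ and $\lambda=\sqrt{\log m}$. Choose points $x_i\in g_i$, and let the input be uniform on them, with
$$\mathbb E[y\mid x_i]=u_i/\sqrt k,\qquad u_i=O(\lambda).$$
If $f$ predicts $-1$ at $x_i$ with probability $q_i$, then comparison with the constant classifiers gives
$$\sqrt n\,\mathcal E_{\mathcal X}(f)\ge\frac1{\sqrt m}\sum_iq_iu_i,\qquad\mathcal E_{g_i}(f)=\frac{(1-q_i)|u_i|}{\sqrt k}\ \ \text{when }u_i<0.\tag{3}$$

The law of the inputs does not depend on $u$. Since $k/\log m\to\infty$, with probability $1-o(1)$ all counts satisfy $n_{g_i}=(1+o(1))k$. The estimates below are conditional on such inputs and are uniform over them.

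Let $Z_i$ be the sum of the labels at $x_i$ multiplied by $-k^{-1/2}$. Given $u$, these variables are independent. The binomial moderate deviation estimate, a consequence of Stirling's formula, gives for each fixed $s>0$ and either sign
$$\Pr[\pm(Z_i+u_i)>(s+o(1))\lambda]=m^{-s^2/2+o(1)}.\tag{4}$$
We repeatedly use the fact that a sum of independent indicators with diverging mean is, with probability $1-o(1)$, within a factor $1+o(1)$ of its mean.

### B.1 Proof of Theorem 3.1

Choose constants $b>c$ and $\gamma\in(0,1)$ as follows. If $c<1$, take $c<b<\gamma$. If $c\ge1$, take them so that $(b-\gamma)^2/2<(c-1)^2/2+\varepsilon$. Let $\eta=(1-\gamma^2)/4$.

Under both distributions below, the sum of all labels has mean $\Omega(m\sqrt k)$ and variance at most $mk$. So the root chooses $+1$ with probability $1-o(1)$. Put $\gamma_i=\epsilon_{g_i}n_{g_i}/\sqrt k$. When the root chooses $+1$, leaf $i$ predicts $-1$ if $Z_i>\max(\gamma_i,0)$, and it predicts $+1$ if $Z_i<\gamma_i$.

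Let $E$ be the event that at least $m/4$ indices have $\gamma_i<\gamma\lambda$. It depends only on the inputs.

**Case $\Pr[E]\ge1/2$.** Take all $u_i=1$. On $E$, by (4), at least $m^{1-\gamma^2/2-o(1)}$ leaves predict $-1$ with conditional probability $1-o(1)$. Then (3) gives $\sqrt n\,\mathcal E_{\mathcal X}(f)>m^\eta$.

**Case $\Pr[E]<1/2$.** Take $u_i=-b\lambda$ for $i\le m/3$, and $u_i=b\lambda$ otherwise. Outside $E$, at least $m/13$ indices $i\le m/3$ have $\gamma_i\ge\gamma\lambda$. Each of these is counted by $V_c(f)$ if $Z_i<\gamma\lambda$. By (4), these independent events have probability $1-o(1)$ when $b<\gamma$, and $m^{-(b-\gamma)^2/2+o(1)}$ when $b>\gamma$. Both claims follow. ∎

### B.2 Proof of Theorem 3.2

Choose $b\in(c,2)$ and $\gamma\in(0,b/2)$ such that
$$b^2/8+(b-\gamma)^2/2<c^2/4+\varepsilon.\tag{5}$$
This is possible because the left side equals $c^2/4$ at $b=c$, $\gamma=c/2$. Let $p=m^{-b^2/8}$ and $\eta=1/2-b^2/8>0$.

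Independently for each $i$, let $u_i=-b\lambda$ with probability $p$, in which case we say that $i$ *dissents*. Otherwise let $u_i=1$. It suffices to prove the claim on average over this prior. Define
$$Q=\{i:q_i>(1-c/b)/2\},\qquad I=\{i:Z_i\ge\gamma\lambda\}.$$
By (3), a dissenting index outside $Q$ has excess error at least $\frac{b+c}2\lambda/\sqrt k$, so it is counted by $V_c(f)$.

**Protecting the population makes $Q$ small.** With probability $1-o(1)$, at most $2pm$ indices dissent and, by (4), $|I|\ge m^{1-\gamma^2/2-o(1)}$. Suppose also that $\mathcal E_{\mathcal X}(f)\le m^\eta/\sqrt n$. Then (3) gives $\sum_iq_iu_i\le pm$, so
$$\sum_iq_i\le pm+2pm(1+b\lambda).$$
Thus $|Q|\le m^{1-b^2/8+o(1)}$. Since $\gamma<b/2$, it follows that
$$|I\setminus Q|\ge m^{1-\gamma^2/2-o(1)}.\tag{6}$$

**Many indices in $I\setminus Q$ dissent.** Condition on the sample and the learner's randomness, which determine $I$ and $Q$. The $u_i$ are independent under the posterior. The log-likelihood ratio in favor of dissent at $i$ is
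$$\frac{n_{g_i}}2\log\frac{1-b^2\lambda^2/k}{1-1/k}+Z_i\sqrt k\left(\operatorname{artanh}\frac{b\lambda}{\sqrt k}+\operatorname{artanh}\frac1{\sqrt k}\right).$$
For $i\in I$, this is at least $(b\gamma-b^2/2-o(1))\log m$. Since $b\gamma<b^2/2$, each $i\in I$ dissents with posterior probability at least $m^{-b^2/8+b\gamma-b^2/2-o(1)}$.

Whenever (6) holds, the number of dissenting indices in $I\setminus Q$ therefore has posterior mean at least
$$m^{1-b^2/8-(b-\gamma)^2/2-o(1)}.$$
By (5) and independence, this number exceeds $m^{1-c^2/4-\varepsilon}$ with posterior probability $1-o(1)$. Hence both alternatives of the theorem fail with probability $o(1)$. ∎

## C. Proof of Theorem 4.1

### C.1 Proof of Lemma 4.3

We use induction from the leaves. Let $h=f^a$, and let $A$ be the set of maximal overriding groups strictly inside $a$. Each $v\in A$ received $h$ from its parent. Put $t_v=t(v,h)$, and take $\phi_v$ from the induction hypothesis. Then
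$$\hat\mu(\phi_v;v)+\operatorname{pen}(\phi_v)\le\hat\mu(\hat h^v;v)\le\hat\mu(h;v)-(\kappa+t_v)w_v.$$
Summing over $v\in A$ gives the required inequality.

To check (★), suppose that $J=J_{t_v}(v)$ has type $\alpha$ and is interior to $a$. Then $a$ contains more than $s_{t_v}$ chains of type $\alpha$, so $N_\alpha(h)>s_{t_v}$. Since $J$ is open for $h$, it contains $K$ witnesses. Each of them has a group $u\subsetneq a$ with
$$\hat\Delta(u,h)\ge\kappa+t_v\ge\kappa+t(u,h).$$
If no group strictly between $a$ and $u$ overrides, then $u$ receives $h$ and overrides. In either case, $u$ is contained in a member of $A$. ∎

### C.2 Proof of Lemma 4.4

We use induction on the weight $w=w_B$. Call a chain *lower* if it lies inside $B$ and has smaller weight. We first bound a median of $X_B$ and then apply concentration. Because only a median is needed, nothing is lost from one level of the hierarchy to the next.

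**Step 1: a likely event.** Consider four conditions.

1. $|\xi(h;a)|\le3\sigma w$ for all $a\in B$ and $h\in\mathcal H_a$.
2. $X_{B'}\le\kappa-1$ for every lower chain $B'$ of weight at least $w/T^8$.
3. $X_{B'}\le8\sigma+T$ for every lower chain $B'$.
4. For every level $t$, each level-$t$ window contains at most $T^2$ lower chains with $X_{B'}>8\sigma+t$.

The candidate sets along $B$ are nested, so their union has at most $M$ members. By Lemma A.1(b) with $z=2\sigma$, condition 1 fails with probability at most $2/T^2$.

By (1), there are at most $2(w/w')^2$ lower chains of weight $w'$. Summing the geometric series shows that condition 2 concerns at most $3T^{17}$ chains. Since $\kappa-1\ge8\sigma+7\sqrt{\log T}$, each violates it with probability at most $T^{-24}$, by induction. Likewise, condition 3 fails with probability at most $|\mathcal G|e^{-T^2/2}$.

The chains in a window are disjoint, so their variables $X_{B'}$ are independent. By induction, the count in condition 4 has mean at most $s_te^{-t^2/2}\le2$. It therefore exceeds $T^2$ with probability at most $e^{2(e-1)-T^2}$. There are at most $T|\mathcal G|$ windows.

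Thus all four conditions hold with probability greater than $1/2$. Assume them in Steps 2 and 3.

**Step 2: paying for false overrides.** Fix an admissible tree at $a\in B$, with set $A$ and levels $t_v$. At most one member of $A$ belongs to $B$. Let $A'$ be the set of the other members, which lie in distinct lower chains. We claim that
$$\sum_{v\in A'}(X_v-\kappa-t_v)w_v\le2w.\tag{7}$$

Call $v\in A'$ *noisy* if $X_v>\kappa-1+t_v$. Let $\mathcal J$ be the set of windows $J_{t_v}(v)$ of the noisy members, with windows of different levels regarded as distinct. A member that is not noisy contributes at most $-w_v$ to (7). By condition 3, a noisy member contributes at most $(T-1)w_v$. By condition 4, each window in $\mathcal J$ arises from at most $T^2$ noisy members. So the left side of (7) is at most
$$T^3\sum_{J\in\mathcal J}w_J-\sum_{v\in A'}w_v.\tag{8}$$

First consider the windows in $\mathcal J$ that are not interior to $a$. There are at most two for each type and level, and hence at most $2T^3$ of each weight. By condition 2, their weights are below $w/T^8$. Their total weight is therefore at most
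$$2T^3(T+1)\,w/T^8\le w/T^3.\tag{9}$$

Now let $J\in\mathcal J$ be interior to $a$. Let $A_J$ be the set of members of $A$ that contain a group from a chain of $J$. By (★) and (1),
$$\sum_{v\in A_J}w_v^2\ge\sum_{v\in A_J}\nu(v)\ge Kw_J^2/2.$$
With $r_v=w_v\sqrt{2/K}$, this implies
$$w_J\le\sum_{v\in A_J}\min\{w_J,\ r_v^2/w_J\}.\tag{10}$$

For a fixed type and level, a member $v$ belongs to $A_J$ for at most two windows $J\in\mathcal J$. Indeed, suppose that it belonged to three. Then $w_v>w_J$, since $v$ meets only one chain of its own weight. By (O), the middle window lies inside $v$. That window contains the chain of a noisy member of $A$, of smaller weight than $v$. This contradicts the disjointness of $A$.

Summed over all integer powers $u$ of $1+1/T$, the quantity $\min\{u,r_v^2/u\}$ totals at most $2(T+1)r_v$. Summing (10) therefore bounds the total weight of the interior windows by
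$$\sum_{v\in A}2T^3\cdot2(T+1)\,r_v\le T^{-3}\sum_{v\in A}w_v.\tag{11}$$
By (9) and (11), the expression (8) is at most $w+\sum_{v\in A}w_v-\sum_{v\in A'}w_v\le2w$. This proves (7).

**Step 3: overrides within $B$.** For an admissible tree $\phi$ at $a\in B$ with base $h$, put
$$R(\phi)=\xi(\phi;a)-\xi(h;a)-\operatorname{pen}(\phi).$$
Expanding the definitions gives
$$R(\phi)=\sum_{v\in A}\big[\xi(\phi_v;v)-\xi(h;v)-\operatorname{pen}(\phi_v)-(\kappa+t_v)w_v\big].$$
We show that $R(\phi)\le2w$ by induction from the smallest group of $B$. Since $h\in\mathcal H_v$ for each $v\in A$, the terms with $v\in A'$ total at most $2w$ by (7). By condition 1 and induction, a term with $v\in B$ is at most
$$R(\phi_v)+6\sigma w-\kappa w\le0.$$
Thus $R(\phi)\le2w$. Replacing the base by any comparator in $\mathcal H_a$ costs at most $6\sigma w$, again by condition 1. Hence $X_B\le6\sigma+2$.

**Step 4: concentration.** We have shown that $\Pr[X_B\le6\sigma+2]>1/2$. Adding one example changes each expression in the maximum defining $wX_B$ by at most $1$, since that change is a difference of two losses. Only examples inside $B$ matter. By (1) and Lemma A.1(a),
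$$\Pr\big[X_B>6\sigma+3+z+z^2/(6w)\big]\le e^{-z^2/2}.$$
For $z\le T^2$ we have $z^2\le w$. Since $6\sigma+4\le8\sigma$, the induction is complete. ∎

### C.3 Counting the poorly served groups

We may assume $n\ge2T^9$, since otherwise Theorem 4.1 is vacuous. Condition on a pilot sample satisfying (1). For any predictor $\phi$, write
$$\Delta(g,\phi)=\frac{\mu(\phi;g)-\min_{h'\in\mathcal H_g}\mu(h';g)}{w_g}.$$

**Margin plus noise.** Fix a large group $g$, and let $h=f^g$. By Lemma 4.3, every $h'\in\mathcal H_g$ satisfies
$$\mu(f;g)-\mu(h';g)\le\hat\mu(h;g)-\hat\mu(h';g)+w_gX_g.$$
Whether or not $g$ overrides, $\hat\Delta(g,h)\le\kappa+t(g,h)$. Taking $h'=h$, and then taking $h'$ to be the best candidate, gives
$$\Delta(g,f)\le\min\{\Delta(g,h),\ \kappa+t(g,h)\}+X_g.\tag{12}$$

**Few chains need a lower margin than they receive.** Fix a type $\alpha$, and let $N_\alpha$ be its number of chains. Call a chain $B$ of this type *overlooked for $(h,t)$* if:

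- $s_t<N_\alpha(h)$;
- some $g\in B$ has $h\in\mathcal H_g$ and $\Delta(g,h)\ge\kappa+t+2$;
- fewer than $K$ of the other chains in its level-$t$ window are $t$-witnesses against $h$.

The first two conditions are deterministic, and the third depends only on examples outside $B$. So being overlooked is independent of $X_B$ and of whether $B$ is a witness. This is the leave-one-out device familiar from false discovery rate proofs.

Under the second condition, $B$ is a $t$-witness against $h$ with probability at least $3/4$. To see this, compare $h$ with the best candidate on $g$. Their empirical loss difference, divided by $w_g$, has mean at least $\kappa+t+2$ and variance at most $1$, so Chebyshev's inequality applies.

A window contains at most $K$ chains that are both overlooked and witnesses. The chains counted by $N_\alpha(h)$ are consecutive: they are either the chains of type $\alpha$ inside the origin of $h$, or there is at most one of them. When $s_t<N_\alpha(h)$, they therefore meet at most $3N_\alpha(h)/s_t$ windows. It follows that
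$$\sum_B\Pr[B\text{ is overlooked for }(h,t)]\le4KN_\alpha(h)e^{-t^2/2}.\tag{13}$$
Also $\sum_hN_\alpha(h)\le MN_\alpha$, because the candidate sets along a chain are nested.

**Multiplying the two tails.** For $0\le z\le T^2$, call a group *$z$-bad* if $\Delta(g,f)>z+26\sigma$. Suppose that $g\in B$ is $z$-bad, and let $x$ be the minimum in (12). Note that $26\sigma\ge\kappa+8\sigma+3$.

- If $x<\kappa+2$, then $X_B>8\sigma+z$.
- Otherwise, put $t=\lfloor x-\kappa-2\rfloor$. Then $t<t(g,f^g)$, so $J_t(g)$ is not open for $f^g$. Hence $B$ is overlooked for $(f^g,t)$, and $X_B>8\sigma+z-t$.

Take a union bound over all candidates and levels, and use Lemma 4.4, (13) and independence. The expected number of chains of type $\alpha$ with a $z$-bad group is at most
$$N_\alpha e^{-z^2/2}+4KMN_\alpha\sum_{t=0}^{T-1}e^{-t^2/2-(z-t)_+^2/2}\le5MT^{17}N_\alpha e^{-z^2/4},$$
because $t^2+(z-t)_+^2\ge z^2/2$.

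The lengths of chains of one type differ by a factor of at most two. So every set of the form $W=\{g\text{ large}:w_g\ge u\}$ satisfies
$$\mathbb E\big|\{g\in W:g\text{ is }z\text{-bad}\}\big|\le10MT^{17}|W|e^{-z^2/4}.\tag{14}$$

**Uniformity in $\theta$ and $p$.** For $0\le j\le\lceil\log_2|\mathcal G|\rceil$, let $W_j$ be the largest set of this form with at most $2^j$ members. Put $\Lambda=20MT^{21}/\delta$. There are at most $T^4$ pairs $(j,z)$ with integer $z\in[0,T^2]$. By (14) and Markov's inequality, with probability at least $1-\delta/2$, every such pair satisfies
$$\big|\{g\in W_j:g\text{ is }z\text{-bad}\}\big|<\Lambda2^je^{-z^2/4}.\tag{15}$$
Now remove the conditioning on the pilot sample. With probability at least $1-\delta$, both (15) and the conclusions of Lemma A.2 hold.

Fix $p$ and $\theta$. We may assume $\theta\le2\sqrt{\log|\mathcal G_{p/2}|}\le T$, since at this value the theorem already says that the set in question is empty. By (1),
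$$\{g\in\mathcal G_p:g\text{ large}\}\subseteq\{g\text{ large}:w_g^2\ge\bar np\}\subseteq\mathcal G_{p/2}.$$
So the large groups of $\mathcal G_p$ lie in $W_j$ for $j=\lceil\log_2|\mathcal G_{p/2}|\rceil$.

Take $z=\lceil\theta+2\sqrt{\log(2\Lambda)}\rceil$. Since $\log(2\Lambda)\le T^3$, we have $z\le T^2$. By (15), fewer than $|\mathcal G_{p/2}|e^{-\theta^2/4}$ large groups of $\mathcal G_p$ are $z$-bad. By (2), each of the others satisfies
$$\sqrt{n_g}\,\mathcal E_g(f)\le(1+5/T)(z+26\sigma)+22\le\theta+O\big(\sqrt{\log(MT/\delta)}\big)\le\theta+\rho.$$
Every group with $n_g\ge2T^9$ is large, so this proves the first claim of Theorem 4.1. The second follows by taking $p=P(g)$ and $\theta=2\sqrt{\log|\mathcal G_{p/2}|}$. ∎
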